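\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}

\title{On Absent Devices in Federated Averaging Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of the $N$ devices can miss an entire run of federated averaging Langevin dynamics (FA-LD) without changing the law of that run. We give a variant of FA-LD in which the remaining devices compensate for the missing ones through random weights. Let $s$ be the expected number of absent devices and $a$ the signal-to-noise ratio of the run. In the small-error regime, the total variation error is at most $(1+o(1))\,s\,\delta_a(\log(N/s))$, where $\delta_a$ is the privacy profile of the Gaussian mechanism. This holds in every dimension and without convexity. With one local step it is minimax optimal, including the leading constant. The error passes from $0$ to $1$ at
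\[
\sqrt{2\log s}+a=\sqrt{2\log N}.
\]
For bounded $a$ this allows $N^{1-o(1)}$ absent devices, whereas ignoring them fails beyond $\sqrt N$. The same equation, with $a=\sqrt{d/N}$, is the sharp threshold for any sampler of the posterior of a $d$-dimensional Gaussian mean with i.i.d.\ data. For general strongly log-concave posteriors we obtain the optimal exponent when $a^2\ge\frac12\log N$, and we pass the $\sqrt N$ barrier when $a$ is a small constant.
\end{abstract}

\section{Introduction}

In federated learning, many devices fit one model while their data stay where they were collected \cite{mcmahan}. Deng, Zhang, Ma, Song and Lin \cite{deng} extended this approach to posterior sampling. Their algorithm, FA-LD, lets each device take $K$ noisy gradient steps and then averages the results.

Two of their findings concern devices that do not respond. When only a random subset of the devices is averaged in each round, their error bound gains a term that persists as the learning rate vanishes. The same subsampling also strengthens their privacy guarantee. Thus absence buys privacy and costs accuracy.

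This suggests an exchange in the opposite direction. If the injected noise already conceals what a device contributes, perhaps that device need not be contacted at all. For one device the idea is plausible. For many devices the missing contributions add up, and their sum can be much larger than the noise can conceal. A smaller learning rate cannot average it out, because the same devices are missing in every round. We therefore study the following question:
\begin{center}
\emph{How many devices can be absent from a whole run of FA-LD while its output keeps the right law?}
\end{center}
We answer it with an exact formula. Our contributions are these:
\begin{itemize}
\item We give a compensated version of FA-LD that reproduces the joint law of all iterates of the full-device algorithm. Its error bound needs no convexity and does not involve the dimension (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all samplers. It identifies the minimax error with its leading constant (Theorem~\ref{thm:minimax}).
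\item In the Gaussian model of \cite{deng}, taken in high dimension, we determine how many devices one posterior draw requires. For i.i.d.\ data, one can omit $Ne^{-(1+o(1))\sqrt{2\log N}}$ devices when $d=N$, and $N^{(1-\sqrt r)^2+o(1)}$ devices when $d=2rN\log N$ with $0<r<1$. For $r>1$, every device is needed (Theorem~\ref{thm:gauss}).
\item We extend the guarantees to arbitrary strongly log-concave posteriors, sharply in one range of the parameters and with a gap in the other (Theorems~\ref{thm:ignore} and~\ref{thm:langevin}).
\end{itemize}

\section{Related work}

\paragraph{Federated sampling}
Plassier, Durmus and Moulines \cite{plassier} refined the analysis of FA-LD and added control variates. Liang et al.\ \cite{liang} recently lowered the communication cost with Hamiltonian dynamics. Partial participation is treated in \cite{deng,vono} with an active set that is redrawn in every round, so every device is eventually heard. We know of no guarantee for these samplers that targets the full posterior when some devices are never heard.

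\paragraph{Limits of subsampling}
Johndrow, Pillai and Smith \cite{johndrow} show that subsampling MCMC must, under broad conditions, use a nearly linear number of data points. Campbell \cite{campbell} proves a linear lower bound for importance-weighted coresets. These results give the order of the amount of data that must be read. In our regime that amount is $(1-o(1))N$, and we determine the remainder.

\paragraph{Sparse detection}
Let $a^2=2r\log N$, and shift a random set of about $N^\beta$ out of $N$ standard Gaussians by $a$. Ingster \cite{ingster} and Donoho and Jin \cite{donoho} showed that the shift becomes detectable at $\beta=\frac12-r$ for $r\le\frac14$, and at $\beta=(1-\sqrt r)^2$ for $\frac14\le r<1$. The test that uses only the most extreme coordinate has boundary $(1-\sqrt r)^2$ throughout. Ignoring absent devices creates exactly this testing problem. Our results say that compensation moves the boundary for all tests to that of the extreme-coordinate test.

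\paragraph{Origins of the tools}
The signed weights in Lemma~\ref{lem:signed} are the classical inverse of random deletion \cite{good,moitra}. Replacing a signed kernel by its positive part is used for statistical reductions in \cite{lou}. Splitting a data-independent component off a locally private mechanism appears in \cite{blanket,joseph}, and it explains our result when every device has its own noise. We need it when all devices hide behind the \emph{same} noise. For this we use a matrix version of the simulator behind adaptive composition of Gaussian privacy \cite{dong,smith}. Reducing the injected noise to make room for other randomness is familiar from \cite{vollmer}.

\section{Preliminaries}

We write $\Phi$ for the standard normal distribution function and $\TV$ for the total variation distance, with values in $[0,1]$. We write $\|\cdot\|$ for the Euclidean norm and $Q^+$ for the pseudoinverse of $Q$.

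\subsection{Federated averaging Langevin dynamics}

Device $c\in[N]$ holds a differentiable loss $f^c:\R^d\to\R$. The weights $p_c>0$ are public and sum to one. The posterior is $\pi\propto e^{-f/\tau}$ with $f=\sum_cp_cf^c$. From a data-independent starting point, FA-LD performs $T$ steps
\begin{equation}\label{eq:fald}
\theta^c_k=\theta^c_{k-1}-\eta\nabla f^c(\theta^c_{k-1})+\sqrt{2\eta\tau\rho^2}\,\dot\xi_k+\sqrt{2\eta\tau(1-\rho^2)/p_c}\,\xi_k^c,
\end{equation}
where $\dot\xi_k$ and $\xi^c_k$ are independent standard Gaussian vectors. After every $K$ steps, each $\theta_k^c$ is replaced by $\theta_k=\sum_cp_c\theta_k^c$.

\subsection{Absent devices}

Before the run, each device is independently declared absent with a known probability $\varepsilon=s/N\in(0,1)$. Let $A$ be the absent set and $S=[N]\setminus A$. A \emph{sampler} is any randomized procedure that sees $S$ and the data of the devices in $S$.

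For a fixed dataset, the output law of a sampler includes the randomness of the device selection, as it does in \cite{deng}. The \emph{error} is the total variation distance from this law to the target. It is not a guarantee conditional on $A$. In particular, several runs that share one absent set must be treated as a single longer run.

Our upper bounds also cover a uniformly random absent set of fixed size $s<N/2$. Draw $j\sim\mathrm{Bin}(N,2s/N)$ and discard $(j-s)_+$ more devices at random. This replaces $s$ by $2s$ and adds at most $\mathbb P(j<s)\le e^{-s/4}$ to the error.

\section{Posterior inference via compensated Langevin dynamics}\label{sec:alg}

\paragraph{Problem formulation}
We use one feature of FA-LD: the devices contribute additively, under Gaussian noise.

\begin{definition}[Gaussian protocol]
A Gaussian protocol with weights $w\in\R^N$ generates
\[
Y_k=G_kw+\xi_k,\qquad k=1,\dots,T,
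\]
with independent standard Gaussian vectors $\xi_k$. Column $c$ of $G_k$ is a function of $Y_1,\dots,Y_{k-1}$ and of the data of device $c$ only. The protocol has \emph{budget} $a>0$ if
\[
\sum_{k=1}^TG_k^\top G_k\preceq a^2I_N\quad\text{for every sequence }(Y_k).
\]
For $B\subseteq[N]$, let $P_B$ be the law of $(Y_1,\dots,Y_T)$ when $w$ is the indicator of $B$. The target is $P_{[N]}$.
\end{definition}

To put FA-LD in this form, fix a public surrogate loss $f^0$, such as the negative log-prior. We use three instances.

\begin{enumerate}
\item[(I)] \emph{One local step.} For $K=1$ and any $\rho$, the iterates satisfy
\[
\theta_k=\theta_{k-1}-\eta\nabla f^0(\theta_{k-1})+\sqrt{2\eta\tau}\,Y_k,
\]
where column $c$ of $G_k$ is $-\sqrt{\eta/(2\tau)}\,p_c\nabla(f^c-f^0)(\theta_{k-1})$.

\item[(II)] \emph{Any number of local steps, with $\rho<1$.} Let $Y_k=(Y_k^0,Y_k^1,\dots,Y_k^N)$, and write \eqref{eq:fald} with $(f^0,Y_k^0,Y_k^c)$ in place of $(f^c,\dot\xi_k,\xi_k^c)$. Column $c$ of $G_k$ vanishes outside block $c$, where it equals
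\[
-\sqrt{\frac{\eta p_c}{2\tau(1-\rho^2)}}\;\nabla(f^c-f^0)(\theta^c_{k-1}).
\]

\item[(III)] \emph{A Gaussian posterior.} Device $c$ holds $x_c\in\R^d$, and the target is $\cN(\sum_cx_c,I_d)$. Here $T=1$ and $G_1=X:=[x_1,\dots,x_N]$.
\end{enumerate}
In (I) and (II), all iterates are data-independent functions of the starting point and $(Y_k)$. Reproducing $P_{[N]}$ therefore reproduces the whole run.

\begin{algorithm}[h]
\caption{Compensated FA-LD. Each $G_k$ is restricted to the columns in $S$. The $\xi_k'$ are independent standard Gaussian vectors.}\label{alg}
Let $\varphi_j$ be the density of $\cN(j,a^{-2})$. For each $c\in S$, independently draw $\omega_c$ from the density proportional to $(\varphi_1-\varepsilon\varphi_0)_+$. Set $Q_0=a^2I_S$ and $h_0=a^2\omega$. For $k=1,\dots,T$, compute
\begin{align*}
Y_k&=G_kQ_{k-1}^+h_{k-1}+\big(I-G_kQ_{k-1}^+G_k^\top\big)^{1/2}\xi_k',\\
h_k&=h_{k-1}-G_k^\top Y_k,\qquad Q_k=Q_{k-1}-G_k^\top G_k.
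\end{align*}
\end{algorithm}

Algorithm~\ref{alg} is FA-LD with random device weights $Q_{k-1}^+h_{k-1}$ and reduced noise. The initial weights follow a Gaussian centered at $1$ from which a small Gaussian centered at $0$ has been removed. The absent devices supply the removed part.

To draw $\omega_c$, propose from $\varphi_1$ and accept with probability $(1-\varepsilon\varphi_0/\varphi_1)_+$. In case (II), $Q_k$ is diagonal. Each present device then runs its own scalar recursion, and the server plays the absent devices using $f^0$.

\section{Error analysis}

The results are stated in terms of
\begin{equation}\label{eq:Delta}
t=\frac{\log(N/s)}{a}-\frac a2,\qquad \Delta=\Delta(a)=s\,\Phi(-t)-N\,\Phi(-t-a),
\end{equation}
and, for $s\ge1$, the margin
\[
D=\sqrt{2\log N}-\sqrt{2\log s}-a .
\]

\subsection{Assumptions}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
For all $\theta\in\R^d$ and $v\in\R^N$,
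\[
\Big\|\sum_cv_c\,p_c\nabla(f^c-f^0)(\theta)\Big\|\le\Gamma\|v\|,\qquad
\max_c\|\nabla(f^c-f^0)(\theta)\|\le\gamma_0 .
\]
\end{assumption}

This holds, for example, for Lipschitz log-likelihoods and for quadratic losses with a common Hessian. With equal weights one can always take $\Gamma=\gamma_0/\sqrt N$. If the deviations are orthogonal, one can take $\Gamma=\gamma_0/N$.

The next assumption is needed only in Section~\ref{sec:slc}.

\begin{assumption}[Smoothness and strong convexity]\label{as:convex}
The functions $f^0,f^1,\dots,f^N$ are $L$-smooth and $m$-strongly convex.
\end{assumption}

\subsection{Proof sketch}

\subsubsection{Reduction to one Gaussian draw}

Let $\cK_S$ be the Markov kernel from $\omega$ to $(Y_k)$ in Algorithm~\ref{alg}. It uses only the data in $S$. One noisy copy of the weights is enough to generate the entire run.

\begin{lemma}[Simulation]\label{lem:sim}
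The kernel $\cK_S$ is well defined. For every $B\subseteq S$, it maps $\cN(\mathbf 1_B,a^{-2}I_S)$ to $P_B$.
\end{lemma}

\subsubsection{Cancelling the absences}

Let $\psi=(\varphi_1-\varepsilon\varphi_0)/(1-\varepsilon)$, which is a signed density of total mass one. If the weights could be drawn from $\psi$, the error would be zero.

\begin{lemma}[Exact cancellation]\label{lem:signed}
We have $\E_S\big[\psi^{\otimes S}\cK_S\big]=P_{[N]}$.
\end{lemma}

\subsubsection{Bounding the negative mass}

The algorithm uses $\widetilde\psi=\psi_+/\int\psi_+$ in place of $\psi$. The cost is a one-dimensional computation, however the devices interact.

\begin{lemma}[Truncation]\label{lem:trunc}
We have $\int\psi_-=\nu:=\Delta/(N-s)$, and
$\|\widetilde\psi^{\otimes n}-\psi^{\otimes n}\|_{L^1}=(1+2\nu)^n-1$ for every $n\ge0$.
\end{lemma}

\subsection{Reproducing a full-device run}

\begin{theorem}[Main upper bound]\label{thm:upper}
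For every Gaussian protocol with budget $a$, Algorithm~\ref{alg} has error at most $\frac12(e^{2\Delta}-1)$. Under Assumption~\ref{as:het}, this bound applies to the joint law of the iterates of FA-LD, with
\[
a^2=\frac{\eta T\,\Gamma^2}{2\tau}\quad\text{in case (I)},\qquad
a^2=\frac{\eta T\,\gamma_0^2\max_cp_c}{2\tau(1-\rho^2)}\quad\text{in case (II)}.
\]
\end{theorem}

Let $\cE(N,s,a)$ be the minimax error for problem (III) over datasets with $\|X\|_\op\le a$, with a supremum taken over the dimension.

\begin{theorem}[Minimax error]\label{thm:minimax}
For all $N$, $s$ and $a$,
\begin{equation}\label{eq:minimax}
\sup_{u\in\R}\Big\{\big(1-\Phi(-u-a)\big)^N-\big(1-\varepsilon\Phi(-u)\big)^N\Big\}\le\cE(N,s,a)\le\tfrac12\big(e^{2\Delta}-1\big).
\end{equation}
In particular, $\cE=(1+o(1))\Delta$ whenever $s\Phi(-t)\to0$. The same bounds hold for reproducing the iterates of FA-LD with $K=1$, in the worst case over instances of Assumption~\ref{as:het} with $\eta T\Gamma^2/(2\tau)=a^2$.
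\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let $s\to\infty$. If $D\ge0$, then $\cE=(1+o(1))\Delta\to0$. If $\limsup D<0$, then $\cE\to1$.
\end{corollary}

The threshold is an extreme-value phenomenon. Project the residual $y-\sum_cx_c$ of the output $y$ on the direction of each $x_c$. For a true sample, the smallest of these $N$ projections is near $-\sqrt{2\log N}$. A sampler cannot correlate its output with data it has not seen, so each absent device has a projection centered at $-a$. The smallest of those is near $-a-\sqrt{2\log s}$. The theorem shows that this is the only obstruction.

\paragraph{Comparison with ignoring the absent devices}
Let the $x_c$ be orthogonal with norm $a$, and output a draw from $\cN(\sum_{c\in S}x_c,I)$. The projections are then i.i.d.\ from $(1-\varepsilon)\cN(0,1)+\varepsilon\cN(-a,1)$. For fixed $a$, their sum exposes the absences once $s\gg\sqrt N$. For example, take $N=10^6$, $a=1$ and $s=5000$. Ignoring the absent devices shifts that sum by five standard deviations, while Algorithm~\ref{alg} has error below $10^{-3}$.

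\subsection{Gaussian posteriors}

The lower bound does not depend on specially chosen data. Consider the simulation model of \cite[Section 7.1]{deng} in dimension $d$, with identity covariance and $\tau=1$. Device $c$ has a center drawn from $\cN(0,\alpha I_d)$ and holds $n$ observations around that center, with identity covariance. After rescaling $\theta$ by $\sqrt{nN}$, the posterior is that of problem (III) with
\[
x_c\overset{\text{i.i.d.}}{\sim}\cN\Big(0,\frac\lambda NI_d\Big),\qquad\lambda=1+n\alpha .
\]
The case $\lambda=1$ is that of i.i.d.\ data.

\begin{theorem}[Devices needed for one posterior draw]\label{thm:gauss}
Fix $\lambda>0$, let $N\to\infty$ with arbitrary $d=d_N$, and set $a=\sqrt{\lambda d/N}$. Errors are averaged over the data.
\begin{enumerate}
\item[(i)] If $s\to\infty$ and $\liminf D>0$, there is a sampler whose error tends to $0$.
\item[(ii)] If $s\to\infty$ and $\limsup D<0$, the error of every sampler tends to $1$. This also holds for procedures that choose adaptively which devices to contact, provided they contact at most $N-s$.
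\item[(iii)] If $a-\sqrt{2\log N}\to\infty$, every procedure that contacts at most $N-1$ devices has error tending to $1$.
\end{enumerate}
\end{theorem}

The sampler in (i) is Algorithm~\ref{alg}, applied to a small random set that contains the absent devices. It does not use the population mean.

\subsection{Strongly log-concave posteriors}\label{sec:slc}

We now target $\pi$ under Assumptions~\ref{as:het} and~\ref{as:convex}, and set
\[
a=\frac{\Gamma}{\sqrt{m\tau}},\qquad
\pi_B\propto\exp\Big(-\frac1\tau\Big[f^0+\sum_{c\in B}p_c(f^c-f^0)\Big]\Big).
\]
This class contains problem (III). Indeed, take $f^0=\frac m2\|\theta\|^2$ and $f^c=f^0-\sqrt{m\tau}\langle x_c,\theta\rangle/p_c$, and rescale $\theta$ by $\sqrt{m/\tau}$. The lower bound in \eqref{eq:minimax} therefore applies.

\subsubsection{Strong heterogeneity}

\begin{theorem}\label{thm:ignore}
For every $q\in[1,2]$, the sampler that draws from $\pi_S$ has error at most
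\[
(2+a)\,s\,N^{1/q-1}e^{(q-1)a^2/2}.
\]
\end{theorem}

Let $a^2=2r\log N$ and $s=N^\beta$ with $\beta>0$. For $\frac14\le r<1$, the choice $q=r^{-1/2}$ makes the error vanish whenever $\beta<(1-\sqrt r)^2$. For $r\ge1$, no $\beta>0$ is possible. With Corollary~\ref{cor:threshold}, this gives the optimal exponent for the whole class when $r\ge\frac14$.

For $r<\frac14$, the choice $q=2$ allows $\beta<\frac12-r$. These exponents coincide with the Gaussian detection boundary of \cite{ingster,donoho}, so they cannot be improved for this sampler.

\subsubsection{Weak heterogeneity}

\begin{theorem}\label{thm:langevin}
Let $0<\zeta<a\sqrt N/2$, $H=\log\big(a\sqrt N/(2\zeta)\big)$ and $b=a\sqrt{H/2}$. Run Algorithm~\ref{alg} in case (I) with budget $b$, starting from $\pi_\emptyset$, with $\eta T=H/m$. The law $\mu_T$ of the last iterate satisfies
\[
\limsup_{T\to\infty}\TV(\mu_T,\pi)\le\zeta+\tfrac12\big(e^{2\Delta(b)}-1\big).
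\]
\end{theorem}

For fixed $a<\sqrt8$, take $\zeta=1/\log N$. Then $N^\beta$ devices can be absent for every $\beta<(1-a/\sqrt8)^2$, in any dimension. This exponent exceeds $\frac12$ when $a<\sqrt8-2$, and it tends to $1$ as $a\to0$.

\section{Connection with differential privacy}

The privacy profile of the Gaussian mechanism with signal-to-noise ratio $a$ is \cite{ballewang}
\[
\delta_a(\ell)=\Phi\Big(\frac a2-\frac\ell a\Big)-e^\ell\,\Phi\Big(-\frac a2-\frac\ell a\Big).
\]
By Lemma~\ref{lem:sim} with $S=[N]$, the laws $P_{[N]}$ and $P_{[N]\setminus\{c\}}$ are images, under one kernel, of two Gaussians that are $a$ standard deviations apart. So for every $\ell\ge0$, the run is $(\ell,\delta_a(\ell))$-differentially private with respect to replacing one device by the surrogate. Comparing with \eqref{eq:Delta} gives
\[
\Delta=s\,\delta_a\big(\log(N/s)\big).
\]
The exchange proposed in the introduction thus has an exact rate. A budget that certifies $(\log(N/s),\delta)$-privacy lets $s$ devices be absent with error about $s\delta$, and Theorem~\ref{thm:minimax} shows that no sampler does better.

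The budget must control the devices jointly, in operator norm. Privacy of each device separately is not enough. If $d=1$ and the $x_c$ are independent uniform signs times $a$, the unseen sum has standard deviation $a\sqrt s$, which no sampler can hide in a target of unit variance once $a\sqrt s\to\infty$.

\section{Conclusion}

The noise in FA-LD can stand in for devices that never respond, provided the other devices compensate for them. The equation $\sqrt{2\log s}+a=\sqrt{2\log N}$ determines how many may be absent, both for runs with one local step and for Gaussian posteriors.

Two cases remain open. For general strongly log-concave posteriors with $a^2=2r\log N$ and $0<r<\frac14$, we only place the optimal exponent between $\frac12-r$ and $(1-\sqrt r)^2$. For $K>1$, our budget reproduces all local iterates, and a smaller one may suffice for the synchronized iterates alone.

\appendix
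\newpage
\begin{center}\Large\bf Supplementary Material\end{center}

\paragraph{Roadmap.}
Section~\ref{app:upper} analyzes Algorithm~\ref{alg}. Section~\ref{app:minimax} proves the minimax bound and the threshold. Section~\ref{app:gauss} treats the Gaussian model, and Section~\ref{app:slc} treats strongly log-concave posteriors.

\section{Analysis of the compensated algorithm}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $Q=Q_{k-1}$ and $G=G_k$. The budget passes to principal submatrices, so $G^\top G\preceq Q$ along every trajectory. Hence $\ker Q\subseteq\ker G$, which gives $GQ^+Q=G$. Also $\|G(Q^+)^{1/2}\|_\op\le1$, which gives $GQ^+G^\top\preceq I$. So the algorithm is well defined for every $\omega$.

Let $\omega\sim\cN(w,a^{-2}I_S)$ with $w=\mathbf 1_B$. We show by induction that
\[
h_k\mid Y_1,\dots,Y_k\ \sim\ \cN(Q_kw,Q_k).
\]
This holds for $k=0$. Assume it for $k-1$ and condition on $Y_1,\dots,Y_{k-1}$, which fixes $Q$ and $G$. The pair $(h_{k-1},Y_k)$ is jointly Gaussian, with
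\begin{align*}
\E Y_k&=GQ^+Qw=Gw,\\
\operatorname{Cov}(Y_k)&=GQ^+QQ^+G^\top+I-GQ^+G^\top=I,\\
\operatorname{Cov}(h_{k-1},Y_k)&=QQ^+G^\top=G^\top.
\end{align*}
Therefore $h_k=h_{k-1}-G^\top Y_k$ is independent of $Y_k$. Its mean is $(Q-G^\top G)w=Q_kw$, and its covariance is $Q-2G^\top G+G^\top G=Q_k$. This completes the induction.

The same computation shows that $Y_k\sim\cN(G_kw,I)$ given the past. These are the transition laws of $P_B$, since the columns outside $S$ have weight zero under $P_B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signed}]
Expanding the product and using Lemma~\ref{lem:sim} gives
\[
\psi^{\otimes S}\cK_S=(1-\varepsilon)^{-|S|}\sum_{B\subseteq S}(-\varepsilon)^{|S\setminus B|}P_B .
\]
The set $S$ has probability $(1-\varepsilon)^{|S|}\varepsilon^{N-|S|}$, and $P_B$ does not depend on $S$. The coefficient of $P_B$ in the expectation is thus
\[
\varepsilon^{N-|B|}\sum_{S\supseteq B}(-1)^{|S\setminus B|}.
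\]
This equals $1$ for $B=[N]$ and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
We have $\varphi_1(\omega)/\varphi_0(\omega)=e^{a^2(\omega-1/2)}$, so $\psi(\omega)<0$ exactly when $a\omega<-t$. Therefore
\[
\int\psi_-=\frac{\varepsilon\Phi(-t)-\Phi(-t-a)}{1-\varepsilon}=\nu,\qquad\|\psi\|_{L^1}=1+2\nu .
\]
Wherever $\widetilde\psi^{\otimes n}>0$, we have $\psi^{\otimes n}=(1+\nu)^n\widetilde\psi^{\otimes n}\ge\widetilde\psi^{\otimes n}$. It follows that
$|\psi^{\otimes n}-\widetilde\psi^{\otimes n}|=|\psi^{\otimes n}|-\widetilde\psi^{\otimes n}$ everywhere. Integrating gives $(1+2\nu)^n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The output law is $\E_S[\widetilde\psi^{\otimes S}\cK_S]$. A Markov kernel contracts the total variation norm of signed measures. By Lemmas~\ref{lem:signed} and~\ref{lem:trunc}, twice the error is at most
\[
\E(1+2\nu)^{|S|}-1=\big(1+2\nu(1-\varepsilon)\big)^N-1=(1+2\Delta/N)^N-1\le e^{2\Delta}-1 .
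\]
In case (I), Assumption~\ref{as:het} gives $G_k^\top G_k\preceq\frac{\eta\Gamma^2}{2\tau}I$. In case (II), the columns have disjoint supports, so $G_k^\top G_k$ is diagonal with entries at most $\frac{\eta p_c\gamma_0^2}{2\tau(1-\rho^2)}$. Summing over $k$ gives the stated budgets. A random starting point is handled by conditioning on it.
\end{proof}

\section{The minimax lower bound}\label{app:minimax}

\subsection{A test based on residuals}\label{app:test}

Let $x_c=\sigma\xi_c$, with $\xi_c$ i.i.d.\ from $\cN(0,I_d)$. For an output $y$, define
\[
z=y-\sum_{c=1}^Nx_c,\qquad W_c=\frac{\langle\xi_c,z\rangle}{\|z\|}.
\]
We use three facts.
\begin{enumerate}
\item[(a)] For any event determined by the data and $y$, the difference between its probabilities under the target and under the sampler is at most the expected error.
\item[(b)] Under the target, $z\sim\cN(0,I_d)$ is independent of the data. Hence the $W_c$ are i.i.d.\ standard normal and independent of $z$.
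\item[(c)] Let $V$ be the sampler's view, consisting of its randomness, the set $S$ and the data in $S$. Given $V$, the vectors $(\xi_c)_{c\in A}$ are i.i.d.\ standard Gaussian, and $v:=y-\sum_{c\in S}x_c$ is fixed.
\end{enumerate}
Fact (c) also holds when the devices are chosen adaptively. Indeed, the event that exactly a given set is contacted depends only on the sampler's randomness and on the data in that set.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $N$, $s$, $u$ and $0<a'<a$. Set $\sigma=a'/\sqrt d$ and let $d\to\infty$. Then $X^\top X\to a'^2I_N$ in probability, so $\|X\|_\op\le a$ with probability tending to one. Consider the event
\[
F=\Big\{\big|\,\|z\|/\sqrt d-1\big|\le d^{-1/4}\Big\}\cap\Big\{\min_cW_c\ge-u-a'\Big\}.
\]
By (b), its probability under the target tends to $(1-\Phi(-u-a'))^N$.

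Under the sampler, let $g_c=\langle\xi_c,v/\|v\|\rangle$ for $c\in A$, using any fixed unit vector if $v=0$. By (c), these variables are i.i.d.\ standard normal given $V$. Since $N$ is fixed,
\[
\langle\xi_c,z\rangle=\|v\|g_c-\sigma\sum_{c'\in A}\langle\xi_c,\xi_{c'}\rangle=\|v\|g_c-a'\sqrt d+O_P(1),
\qquad\big|\|v\|-\|z\|\big|=O_P(1),
\]
uniformly over samplers. On the first event in $F$ we thus have $W_c=g_c-a'+o_P(1)$ for all $c\in A$. The probability of $F$ under the sampler is therefore at most
\[
\E\big(1-\Phi(-u)\big)^{|A|}+o(1)=\big(1-\varepsilon\Phi(-u)\big)^N+o(1).
\]
Applying (a) and letting $a'\uparrow a$ proves \eqref{eq:minimax}.

Now take $u=t$. The two bases in \eqref{eq:minimax} differ by $\Delta/N\ge0$, so
\[
\cE\ge\Delta\big(1-\varepsilon\Phi(-t)\big)^{N-1}\ge\Delta\big(1-s\Phi(-t)\big).
\]
Since $\Delta\le s\Phi(-t)$, both bounds are $(1+o(1))\Delta$ when $s\Phi(-t)\to0$.

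For FA-LD, take $f^0=\frac12\|\theta\|^2$ and $f^c=f^0-\sqrt{2\tau/(\eta T)}\,\langle x_c,\theta\rangle/p_c$. If $\|X\|_\op\le a$, then Assumption~\ref{as:het} holds with $\eta T\Gamma^2/(2\tau)=a^2$. Here $G_k=X/\sqrt T$. The vector $T^{-1/2}\sum_kY_k$ is a data-independent function of the iterates, and its target law is $\cN(\sum_cx_c,I_d)$. Any sampler for the run thus gives a sampler for problem (III) with no larger error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $D\ge0$, squaring gives $\log(N/s)\ge a\sqrt{2\log s}+a^2/2$, that is, $t\ge\sqrt{2\log s}$. The Gaussian tail bound yields
\begin{equation}\label{eq:tail}
s\Phi(-t)\le s\Phi\big(-\sqrt{2\log s}\big)\le(\log s)^{-1/2}\to0 .
\end{equation}
If $D\le-D_0<0$, take $u=\sqrt{2\log N}-a\le\sqrt{2\log s}-D_0$ in \eqref{eq:minimax}. The first power tends to $1$, because $N\Phi(-\sqrt{2\log N})\to0$. The second is at most $\exp\big(-s\Phi(D_0-\sqrt{2\log s})\big)$, which tends to $0$.
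\end{proof}

\section{Gaussian posteriors}\label{app:gauss}

Throughout this section $\sigma=\sqrt{\lambda/N}$, so that $a=\sigma\sqrt d$.

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
Suppose $D\ge D_0>0$, and let $\chi=(\log N)^{-2}$. Then $a\le\sqrt{2\log N}$ and $\log(N/s)\ge\frac12D_0\sqrt{2\log N}$. In particular $\varepsilon<\chi$ for large $N$.

Form a set $C$ from all absent devices, together with each present device independently with probability $(\chi-\varepsilon)/(1-\varepsilon)$. Then $C$ contains each device independently with probability $\chi$. Given $C$, its members are absent independently with probability $\varepsilon/\chi$. With probability tending to one, $1\le|C|\le2\chi N$.

The sampler can compute the average $\bar x$ of $(x_c)_{c\notin C}$, and
\[
\sum_{c=1}^Nx_c=N\bar x+\sum_{c\in C}(x_c-\bar x).
\]
It runs Algorithm~\ref{alg} on the device set $C$, with columns $x_c-\bar x$, absence probability $\varepsilon/\chi$ and budget $b=a+D_0/2$. It then adds $N\bar x$ to the result. If some step is undefined, it outputs $0$.

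We check the budget. A $d\times k$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt k+u$ with probability at least $1-e^{-u^2/2}$ \cite{ds}. Also $\E[\|\bar x\|^2\mid C]=a^2/(N-|C|)$. Hence, with probability tending to one,
\[
\big\|[x_c-\bar x]_{c\in C}\big\|_\op\le\sigma\big(\sqrt d+\sqrt{|C|}+N^{1/4}\big)+\sqrt{|C|}\,\|\bar x\|=a+o(1)+O_P(a\sqrt\chi).
\]
Since $a\sqrt\chi\to0$, the budget $b$ is valid with probability tending to one. This event depends only on $C$ and the data.

Fix such a set $C$ and such data. Theorem~\ref{thm:upper} bounds the conditional error by $\frac12(e^{2\Delta'}-1)$, where
\[
\Delta'\le|C|\,\frac\varepsilon\chi\,\Phi(-t')\le2s\,\Phi(-t'),\qquad t'=\frac{\log(\chi N/s)}b-\frac b2 .
\]
For large $N$ we have $\sqrt{2\log(\chi N)}=\sqrt{2\log N}-o(1)\ge\sqrt{2\log s}+b$. So $t'\ge\sqrt{2\log s}$, and $\Delta'\to0$ as in \eqref{eq:tail}. Averaging over $C$ and the data completes the proof.
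\end{proof}

\subsection{Impossibility}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii) and (iii)]
In both cases $a$ is bounded away from zero, so $d/N$ is too. Let $u=N^{1/4}$. Then $\sigma u\to0$, and $4u\le\sqrt d$ for large $N$. In the notation of Section~\ref{app:test}, let
\[
F=\big\{\|z\|\le\sqrt d+u\big\}\cap\Big\{\min_cW_c\ge-\sqrt{2\log N}\Big\}.
\]
By (b), $F$ has probability tending to one under the target. By (a), it suffices to show that its probability under the sampler tends to zero.

Condition on $V$. Let $j=|A|\ge1$ and $Z=j^{-1/2}\sum_{c\in A}\xi_c$. Then $Z\sim\cN(0,I_d)$ and $z=v-\sigma\sqrt j\,Z$. The centered vectors $\xi_c-Z/\sqrt j$, for $c\in A$, are independent of $Z$. So, given $V$ and $Z$,
\[
(W_c)_{c\in A}\overset{d}{=}(M+g_c-\bar g)_{c\in A},\qquad
M=\frac{\langle Z,v\rangle/\sqrt j-\sigma\|Z\|^2}{\|z\|},
\]
where the $g_c$ are i.i.d.\ standard normal and $\bar g$ is their average.

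Write $\langle Z,v\rangle=\|v\|g_0$, where $g_0$ is standard normal given $V$. Using $\|v\|\le\|z\|+\sigma\sqrt j\,\|Z\|$, we get
\[
M\le\frac{|g_0|}{\sqrt j}-\frac{\sigma\|Z\|\,(\|Z\|-|g_0|)}{\|z\|}.
\]
With probability tending to one, $|g_0|\le u$ and $\|Z\|\ge\sqrt d-u$. Suppose also that $\|z\|\le\sqrt d+u$. Since
\[
(\sqrt d-u)(\sqrt d-2u)\ge(\sqrt d-4u)(\sqrt d+u),
\]
we obtain
\begin{equation}\label{eq:minW}
\min_{c\in A}W_c\le-a+4\sigma u+\frac{|g_0|}{\sqrt j}+\min_{c\in A}(g_c-\bar g).
\end{equation}

In case (ii), $j\ge s/2\to\infty$ with probability tending to one. The minimum of $j$ standard normals is $-\sqrt{2\log j}+o_P(1)$, and $\bar g=o_P(1)$. The right side of \eqref{eq:minW} is therefore at most
\[
-a-\sqrt{2\log s}+o_P(1)=-\sqrt{2\log N}+D+o_P(1).
\]
In case (iii), the last term of \eqref{eq:minW} is nonpositive, so the right side is at most $-a+O_P(1)$. In both cases $F$ fails with probability tending to one.
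\end{proof}

\section{Strongly log-concave posteriors}\label{app:slc}

The function $f^0+\sum_{c\in B}p_c(f^c-f^0)$ is a convex combination of $m$-strongly convex functions. So every $\pi_B$ is $(m/\tau)$-strongly log-concave. We use the following known facts about such a measure $\mu$.
\begin{itemize}
\item The Poincar\'e and logarithmic Sobolev inequalities hold \cite{bgl}:
\[
\operatorname{Var}_\mu(U)\le\frac\tau m\E_\mu\|\nabla U\|^2,\qquad
\KL(\mu'\|\mu)\le\frac{\tau}{2m}\E_{\mu'}\Big\|\nabla\log\frac{d\mu'}{d\mu}\Big\|^2 .
\]
\item Suppose $\mu'$ is also $(m/\tau)$-strongly log-concave, and $\log(d\mu'/d\mu)$ is $(\Gamma/\tau)$-Lipschitz. Then, for $q\ge1$ \cite[Corollary 4.3]{gopi},
\begin{equation}\label{eq:renyi}
\E_\mu\big[(d\mu'/d\mu)^q\big]\le J:=e^{q(q-1)a^2/2}.
\end{equation}
\end{itemize}

\subsection{Strong heterogeneity}

\begin{proof}[Proof of Theorem~\ref{thm:ignore}]
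We first remove one uniformly random device from a set $B$ of size $n\ge1$. For $c\in B$, let $R_c=d\pi_{B\setminus\{c\}}/d\pi_B$. Then $\nabla\log R_c=p_c\nabla(f^c-f^0)/\tau$, so \eqref{eq:renyi} applies to $R_c$. Expectations in this step are under $\pi_B$.

Set $M=(nJ)^{1/q}$ and $U=\frac1n\sum_{c\in B}\min(R_c,M)$. Almost everywhere,
\[
\nabla U=\frac1n\sum_{c\in B}R_c\mathbf 1_{\{R_c<M\}}\nabla\log R_c .
\]
The Poincar\'e inequality and Assumption~\ref{as:het} give
\[
\operatorname{Var}(U)\le\frac{a^2}{n^2}\sum_{c\in B}\E\big[R_c^2\mathbf 1_{\{R_c<M\}}\big]\le\frac{a^2M^{2-q}J}{n}=\Big(\frac{aM}n\Big)^2 .
\]
Also $\E(R_c-M)_+\le M^{1-q}J=M/n$ and $\E R_c=1$. Therefore
\begin{equation}\label{eq:onestep}
\TV\Big(\frac1n\sum_{c\in B}\pi_{B\setminus\{c\}},\ \pi_B\Big)=\frac12\E\Big|\frac1n\sum_{c\in B}R_c-1\Big|\le\frac{2+a}2\,n^{1/q-1}J^{1/q}.
\end{equation}

Let $\bar\pi_j$ be the average of $\pi_B$ over all sets of size $N-j$, so that $\bar\pi_0=\pi$. By convexity, \eqref{eq:onestep} with $n=N-j$ bounds $\TV(\bar\pi_{j+1},\bar\pi_j)$. For $j\le N/2$, summing gives
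\[
\TV(\bar\pi_j,\pi)\le(2+a)\,j\,N^{1/q-1}J^{1/q}.
\]
For $j>N/2$ the right side exceeds one, so the inequality holds for every $j$. The output law is $\E\,\bar\pi_{|A|}$, and $\E|A|=s$. The claim follows.
\end{proof}

\subsection{Weak heterogeneity}

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
Assumption~\ref{as:het} with $v=(1,\dots,1)$ gives $\|\nabla(f-f^0)\|\le\Gamma\sqrt N$. The logarithmic Sobolev inequality then yields $\KL(\pi_\emptyset\|\pi)\le Na^2/2$.

Start the Langevin diffusion with drift $-\nabla f$ and temperature $\tau$ from $\pi_\emptyset$. Its relative entropy to $\pi$ decays at rate $2m$ \cite{bgl}. By Pinsker's inequality, its law at time $H/m$ is within $\frac12a\sqrt Ne^{-H}=\zeta$ of $\pi$ in total variation.

Full-device FA-LD with $K=1$ is the Euler scheme of this diffusion. The drift is Lipschitz and the initial law has a finite second moment. At a fixed time horizon, the law of the scheme therefore converges in total variation to that of the diffusion as $\eta\to0$, by the Girsanov bound in \cite{dalalyan}.

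Finally, the squared budget of this run is $\eta T\Gamma^2/(2\tau)=a^2H/2=b^2$ for every $\eta$. Theorem~\ref{thm:upper} and the triangle inequality give the claim.
\end{proof}

\end{document}
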